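\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage{cleveref}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The Spectral Gap of Stein $\Pi$-Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stein $\Pi$-Importance Sampling approximates a target $P$ by re-weighting a Markov chain whose invariant density is $\pi \propto p\,(c+\|\nabla\log p\|^2)^{1/2}$.
This formula was derived for independent samples, so it does not say whether $\Pi$ is harder to sample than $P$.
There is reason for concern, because $\pi$ can almost vanish where $p$ is largest.
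We prove that, for every positive log-concave density in dimension $d\ge2$ and every $c\ge0$, the Cheeger and Poincar\'e constants of $\Pi$ and $P$ agree up to universal factors.
No smoothness is assumed.
Conversely, up to bounded factors, these are the only non-trivial tilts by an increasing function of $\|\nabla\log p\|$ that preserve the spectral gap.
The comparison is false in dimension one, and it is false for the log-Sobolev constant.
As an application, we obtain a polynomial spectral gap bound for the $\Pi$-invariant Metropolis-adjusted Langevin algorithm and a finite-sample bound on the resulting kernel Stein discrepancy.
\end{abstract}

\section{Introduction}

Stein importance sampling \citep{liu2017black} takes a set of states and finds the weights that minimise a kernel Stein discrepancy (KSD) to a target $P$ \citep[see the monograph of][]{liu2026}.
The states need not come from $P$, and \citet{wang2023} proposed to generate them with a Markov chain that targets
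\begin{align}
\pi(x)\propto p(x)\sqrt{k_P(x)},\qquad k_P(x)=c+\|\nabla\log p(x)\|^2, \label{eq: pi}
\end{align}
where $k_P(x)=k_P(x,x)$ is the diagonal of the Langevin--Stein kernel.
This choice minimises an asymptotic variance that is computed under independent sampling.

Any gain from \eqref{eq: pi} could be lost if the $\Pi$-invariant chain mixed much more slowly than a $P$-invariant one.
The tilt removes mass from the modes of $P$, so it can destroy log-concavity and can turn a unimodal target into a bimodal one.
We therefore ask: \emph{does $\Pi$ have bottlenecks that $P$ does not?}
For log-concave targets in dimension at least two we show that it does not, with constants that are free of the dimension, the target and $c$.
We also show that this property singles out \eqref{eq: pi}.
In particular, it fails if the square root is replaced by any other positive power.

\Cref{sec: background} fixes notation and reviews earlier work.
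\Cref{sec: results} states the comparison, its converse, and the consequences for the Metropolis-adjusted Langevin algorithm (MALA).
\Cref{sec: schools} examines a benchmark task that is not log-concave, and \Cref{sec: discuss} lists what remains open.
Proofs of the theorems are in the supplement.

\section{Background}
\label{sec: background}

Throughout, $P$ has density $p=e^{-V}$ with $V:\R^d\to\R$, and is called \emph{log-concave} if $V$ is convex.
In that case $\nabla V$ exists almost everywhere.
We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$.
A subscript indicates that $C$ may depend on a parameter.

\subsection{The Sampling Distribution}
\label{subsec: pi}

Given states $x_1,\dots,x_n$, let $P_n^\star$ minimise the KSD
$D_P(Q)=\|\int k_P(\cdot,x)\dd Q(x)\|_{\mathcal H(k_P)}$
over probability measures $Q$ supported on these states.
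The default kernel of \citet{wang2023} gives \eqref{eq: pi} with $c=\operatorname{tr}(\Sigma^{-1})$, where $\Sigma^{-1}=\nabla^2V(x_\star)$ and $x_\star$ is the mode.
Other length scales give other values, so we treat $c$ as a free parameter.

Theorem 1 of \citet{wang2023} shows that $D_P(P_n^\star)\to0$ when the states come from $\Pi$-invariant MALA.
It gives no rate, and its proof requires the tilt to leave the tails strongly log-concave, which is ensured by an upper bound on $\nabla^2k_P$.
For a Gaussian with precision matrix $A$ this hypothesis reads $\lambda_{\max}(A)^2<\lambda_{\min}(A)\operatorname{tr}(A)$, and it already excludes $A=\operatorname{diag}(1,2)$.
The interplay between importance distributions and Langevin dynamics was studied by \citet{chak2023}, who optimise the asymptotic variance of ergodic averages.
We are not aware of an earlier analysis of the isoperimetry of \eqref{eq: pi}.

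\subsection{Cheeger and Poincar\'e Constants}

Let $\mu$ be a finite, absolutely continuous measure on a Euclidean space.
For $q\in\{1,2\}$, let $\psi_q(\mu)$ be the least constant such that
\begin{align}
\inf_{m\in\R}\int|f-m|^q\dd\mu\le\psi_q(\mu)^q\int\|\nabla f\|^q\dd\mu \label{eq: psi}
\end{align}
for all $f\in C_b^1$, the bounded $C^1$ functions with bounded gradient.
By mollification, cut-off and truncation, \eqref{eq: psi} then holds for all locally Lipschitz $f$.
The number $1/\psi_1(\mu)$ is the Cheeger isoperimetric constant, and $1/\psi_2(\mu)^2$ is the spectral gap of the $\mu$-invariant Langevin diffusion.
Neither depends on how $\mu$ is normalised, and multiplying the density by a function with values in $[1,C]$ changes $\psi_q$ by a factor of at most $C$.

For log-concave $P$ these constants are well understood.
They are equivalent to each other \citep[see][]{milman2009}, and the recently proved Kannan--Lov\'asz--Simonovits (KLS) conjecture states that $\psi_2(P)^2\asymp\|\operatorname{Cov}(P)\|_{\mathrm{op}}$ \citep{bizeul2026,bala2026}.
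These results do not apply to $\Pi$, which need not be log-concave.

\subsection{Perturbations and Boundary Measures}
\label{subsec: perturb}

One may try to treat $\sqrt{k_P}$ as a perturbation.
It is typically unbounded, which rules out the Holley--Stroock lemma \citep[see][]{bakry2014}, but log-Lipschitz perturbations can also be handled \citep[e.g.][]{cattiaux2022}.
If $\nabla V$ is $L$-Lipschitz, an elementary argument of this kind (recalled in \Cref{app: kgm}) gives
\begin{align}
\psi_1(\Pi)\le\psi_1(P)\left(1+\frac{L\,\psi_1(P)}{\sqrt c}\right). \label{eq: naive}
\end{align}
This deteriorates for ill-conditioned targets, and says nothing as $L\to\infty$ or $c\to0$.

At $c=0$, the coarea formula shows that $\pi\propto\|\nabla p\|$ is a mixture of the surface measures on all level sets of $p$.
Its total mass is the functional perimeter studied by \citet{eskenazis2026}.
The closest geometric work is that of \citet{km2014,km2017} on the surface measure of a single convex body.
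They bound its Poincar\'e constant in terms of curvatures, and bound that of the body in terms of that of the surface, at the cost of an isoperimetric ratio.
A convex hypersurface has non-negative Ricci curvature, whereas the Hessian of $-\log\pi$ has no uniform lower bound.
Moreover, for $\Pi$ one must move mass \emph{between} level sets, through regions where $\pi$ may be arbitrarily small.
This is the main difficulty below.

\section{Main Results}
\label{sec: results}

\Cref{subsec: compare} compares $\Pi$ with $P$, \Cref{subsec: illustration} shows by example where the comparison stops, and \Cref{subsec: mala} applies it to MALA.

\subsection{Comparing $\Pi$ with $P$}
\label{subsec: compare}

Our main result replaces the bracket in \eqref{eq: naive} by a universal constant and supplies a matching lower bound.

\begin{theorem}[$\Pi$ and $P$ have equivalent spectral gaps]
\label{thm: main}
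Let $d\ge2$, let $P$ be log-concave and let $c\ge0$.
Then \eqref{eq: pi} defines a probability distribution $\Pi$, and
$$
\psi_1(\Pi)\asymp\psi_2(\Pi)\asymp\psi_1(P)\asymp\psi_2(P).
$$
\end{theorem}

\noindent The proof, in \Cref{app: main}, does not use the KLS theorem.
Combining the two shows that the $\Pi$-invariant Langevin diffusion has spectral gap of order $1/\|\operatorname{Cov}(P)\|_{\mathrm{op}}$.

The starting point is that $\|\nabla p\|$ is proportional to the average of $|\partial_\theta p|$ over directions $\theta$, as in Cauchy's formula for surface area.
Integrating $|\partial_\theta p|$ along lines parallel to $\theta$ gives twice the \emph{profile} $y\mapsto\max_s p(y+s\theta)$, which is log-concave and inherits the isoperimetry of $P$.
Lifting its Cheeger inequality back to $\R^d$ creates error terms that describe an exact line search for the minimum of $V$ in direction $\theta$.
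The key estimate, \Cref{lem: search}, shows that on average over $\theta$ these errors are controlled by $\|\nabla V(x)\|$ at \emph{every} starting point $x$.
They are therefore small wherever $\pi/p$ is small.

The next result shows that \Cref{thm: main} is not an instance of a general stability property of score-based tilts.

\begin{theorem}[Characterisation of $\Pi$]
\label{thm: converse}
Let $\phi:[0,\infty)\to[0,\infty)$ be non-decreasing and positive on $(0,\infty)$, and let $P_\phi$ have density proportional to $p\,\phi(\|\nabla\log p\|)$.
Let $K_d(\phi)$ be the supremum of $\psi_2(P_\phi)/\psi_2(P)$ over all log-concave $P$ on $\R^d$ for which $P_\phi$ exists.
If $d\ge2$, then $K_d(\phi)<\infty$ if and only if there are $a,b\ge0$ and $C<\infty$ such that
\begin{align}
C^{-1}(a+br)\le\phi(r)\le C(a+br)\qquad\text{for all }r\ge0. \label{eq: affine}
\end{align}
If $d=1$, then $K_d(\phi)<\infty$ if and only if \eqref{eq: affine} holds with $b=0$.
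\end{theorem}

\noindent The proof is in \Cref{app: converse}.
Up to bounded factors, $b=0$ corresponds to $P$ itself and $b>0$ to \eqref{eq: pi} with $c=(a/b)^2$.
Thus, among the densities $p\,k_P^\alpha$ with $\alpha>0$, the spectral gap is preserved only at $\alpha=\frac12$.
This is the exponent that \citet{wang2023} reached by minimising a variance, with no reference to mixing.

Those authors also used the KGM$s$--Stein kernels of \citet{kanagawa2022}, which control moments up to order $s$.
Their theory does not cover $s\ge2$.
The corresponding sampling distributions also satisfy a dimension-free inequality.

\begin{corollary}
\label{cor: kgm}
Let $d\ge2$, let $P$ be log-concave and let $s\ge1$ be an integer.
Let $\Pi^{(s)}$ have density proportional to $p\sqrt{k_P}$, where $k_P$ is the KGM$s$--Stein kernel in Appendix C.2 of \citet{wang2023}, with $\beta=\frac12$, any location $x_\star$ and any positive definite $\Sigma$.
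Then
$$
\psi_1(\Pi^{(s)})\lesssim_s\psi_1(P)\left(1+\psi_1(P)\,\|\Sigma^{-1}\|_{\mathrm{op}}^{1/2}\right)^{s-1}.
$$
\end{corollary}

\subsection{Illustration}
\label{subsec: illustration}

Fix $d$ and consider, up to an additive constant, the flat-bottomed potential
$$
V(x)=(\|x\|-1)_+^4+\frac{c}{2d}\|x\|^2,\qquad 0<c\le1,
$$
for which the default parameter $\operatorname{tr}(\Sigma^{-1})$ equals $c$.
On the unit ball we have $p\asymp_d1$ but $\pi\asymp_d\sqrt c$, so the tilt hollows out the target as $c\to0$.
For $d=1$ two separated pieces remain, and the function $\max(-1,\min(1,x))$ shows that $\psi_2(\Pi)^2\gtrsim c^{-1/2}$.
For $d\ge2$ a connected shell remains, and $\psi_2(\Pi)$ stays bounded.

The same example shows that \Cref{thm: main} has no log-Sobolev analogue in any dimension.
Uniformly in $c$, the potential $V$ is a bounded perturbation of a strongly convex function, so the log-Sobolev constant of $P$ is bounded \citep[Chapter 5]{bakry2014}.
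Let $f\neq0$ be a fixed smooth function supported in the unit ball.
As $c\to0$, the entropy of $f^2$ under $\Pi$ has order $\sqrt c\log(1/c)$, while $\int\|\nabla f\|^2\dd\Pi$ has order $\sqrt c$.
Hence the log-Sobolev constant of $\Pi$ is at least of order $\log(1/c)$.

Log-concavity is also needed.
Let $\chi:\R^d\to[0,1]$ be a smooth bump supported in the unit ball, and take
$$
V(x)=\tfrac12\|x\|^2+[\chi(x-3e_1)+\chi(x+3e_1)]\sin(jx_1).
$$
This is a bounded perturbation of a Gaussian, so $\psi_2(P)\lesssim1$, and the default $c$ is $d$.
Under $p\sqrt{k_P}\dd x$, each of the two bumps has mass of order $j$, while the mass of the slab $|x_1|\le1$ between them stays bounded.
So $\psi_2(\Pi)\to\infty$ as $j\to\infty$.

\subsection{Guarantees for MALA}
\label{subsec: mala}

Consider Algorithm 1 of \citet{wang2023} with the identity as preconditioner.
From $x$ it proposes $x'=x+\epsilon\nabla\log\pi(x)+\sqrt{2\epsilon}Z$ with $Z\sim\mathcal N(0,I)$, and then applies the Metropolis--Hastings correction.
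Let $\mathrm K$ be its transition kernel.
Its spectral gap $\gamma$ is the infimum of $\langle f,(I-\mathrm K)f\rangle_{L^2(\Pi)}$ over centred $f$ of unit norm.

\begin{theorem}[Finite-sample guarantee]
\label{thm: mala}
There is a universal $\epsilon_0>0$ with the following property.
Let $d\ge2$ and $c>0$, let $V\in C^2(\R^d)$ satisfy $0\preceq\nabla^2V\preceq LI$, and let
$$
0<\epsilon\le\frac{\epsilon_0}{dL(1+L/c)}.
$$
Then $\gamma\gtrsim\epsilon/\psi_2(P)^2$.
If the law of the initial state has density at most $B$ with respect to $\Pi$, then for every $n\ge1$
$$
\E\,D_P(P_n^\star)\lesssim B\,\psi_2(P)\sqrt{\frac{c+dL}{n\epsilon}}.
$$
\end{theorem}

\noindent The proof is in \Cref{app: mala}.
No assumption is made on $\nabla^2k_P$ or on third derivatives of $V$, so the drift $\nabla\log\pi$ need not be Lipschitz.
If in addition $\nabla^2V\succeq(L/\kappa)I$, then the default $c$ is at least $dL/\kappa$, and the largest permitted step gives $\gamma\gtrsim1/(\kappa(d+\kappa))$.
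If also $c\gtrsim L$, as holds for every Gaussian target with the default kernel, it gives $\gamma\gtrsim1/(\kappa d)$.

\section{An Exception in \texttt{PosteriorDB}}
\label{sec: schools}

Without log-concavity, even the existence of $\Pi$ is in question.
The clear outlier in Table 1 of \citet{wang2023} is the centred eight schools model, where targeting $\Pi$ raised the KSD from $0.100$ to $0.182$ for the Langevin--Stein kernel, and from $2.15$ to $215$ for the KGM3--Stein kernel.
In this model $y_j\sim\mathcal N(\vartheta_j,\sigma_j^2)$ and $\vartheta_j\sim\mathcal N(m,\tau^2)$, with a Gaussian prior on $m$ and a half-Cauchy prior on $\tau$.
Given the other parameters, $\vartheta_1$ is Gaussian with precision $\tau^{-2}+\sigma_1^{-2}$, so the conditional mean of $|\partial_{\vartheta_1}\log p|$ is at least a constant multiple of $1/\tau$.
Both kernels satisfy $k_P\ge\|\nabla\log p\|^2$, by \eqref{eq: pi} and \eqref{eq: kgm}.
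Since the posterior density of $\tau$ has a positive limit at zero,
$$
\int\sqrt{k_P}\dd P\gtrsim\int\tau^{-1}\dd P=\infty,
$$
whether $\tau$ or $\log\tau$ is used as the coordinate.
So $\Pi$ is improper for this task.
This is a plausible explanation of the outlier, although we have not repeated the experiment.

\section{Discussion}
\label{sec: discuss}

For log-concave targets with $d\ge2$, passing from $P$ to $\Pi$ changes the Langevin spectral gap by at most a universal factor, and essentially no other increasing tilt of the score norm has this property.
Our comparison is made in the Euclidean structure that defines $k_P$.
It covers a preconditioned chain when the kernel is built in the preconditioned coordinates, but not when the two are chosen separately.
We have not optimised constants, and we do not claim that the dependence on $d$ or $n$ in \Cref{thm: mala} is optimal.

\newpage
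\appendix

\begin{center}
\huge Supplement
\end{center}

\Cref{app: aux} collects the known results that are used.
\Cref{app: main} proves \Cref{thm: main}.
\Cref{app: converse,app: kgm,app: mala} prove \Cref{thm: converse}, \Cref{cor: kgm} and \Cref{thm: mala}, respectively.
We abbreviate $\psi=\psi_1(P)$.

\section{Auxiliary Results}
\label{app: aux}

Let $\mu$ and $\mu'$ be absolutely continuous probability measures on a Euclidean space.
The following are Theorem 1.1 (Maz'ya, Cheeger), Theorem 1.2 (Gromov--Milman), Theorem 1.5 and Theorem 5.5 of \citet{milman2009}.
\begin{enumerate}[label={\normalfont (F\arabic*)},leftmargin=1.2cm]
\item $\psi_2(\mu)\le2\psi_1(\mu)$.
\item If $f$ is $1$-Lipschitz, then $\mu(|f-\int f\dd\mu|\ge t)\le\exp(1-t/(C\psi_2(\mu)))$ for all $t>0$, with $C$ universal.
\item If $\mu$ is log-concave, then $\psi_1(\mu)\asymp\psi_2(\mu)\asymp\sup_f\inf_m\int|f-m|\dd\mu$, where the supremum is over $1$-Lipschitz $f$ (equivalently, over $1$-Lipschitz $f\in C_b^1$).
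\item If $\mu$ and $\mu'$ are log-concave and $\sup_A|\mu(A)-\mu'(A)|\le\frac12$, then $\psi_1(\mu)\asymp\psi_1(\mu')$.
\end{enumerate}
We also use standard facts about a uniformly random unit vector $\theta\in\R^k$, $k\ge1$.
There is a universal $\delta_0\in(0,1]$ such that, for every unit vector $v$,
\begin{align}
\E|\theta\cdot v|\asymp\frac1{\sqrt k},\quad
\E(\theta\cdot v)^2=\frac1k,\quad
\E(\theta\cdot v)^4\le\frac3{k^2},\quad
\mathbb P\Big(|\theta\cdot v|<\frac{\delta_0}{\sqrt k}\Big)\le\frac14. \label{eq: sphere}
\end{align}

\section{Proof of \Cref{thm: main}}
\label{app: main}

Call $V$ \emph{regular} if it is smooth and $\nabla^2V\succeq\varepsilon I$ for some $\varepsilon>0$.
We assume regularity until the approximation step in \Cref{subsec: finish}.
No constant will depend on $\varepsilon$.

\subsection{Line Search in a Random Direction}

For a unit vector $\theta$, define the profile potential and the gain of an exact line search by
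$$
W_\theta(x)=\min_{s\in\R}V(x-s\theta),\qquad G_\theta(x)=V(x)-W_\theta(x).
$$
The minimiser $s=s_\theta(x)$ is unique, and is smooth in $(x,\theta)$ by the implicit function theorem.
The function $W_\theta$ is convex, and $\nabla W_\theta(x)=\nabla V(x-s\theta)$ is orthogonal to $\theta$.
By convexity of $V$,
\begin{align}
0\le G_\theta(x)\le|s_\theta(x)|\,|\theta\cdot\nabla V(x)|. \label{eq: gain}
\end{align}

\begin{lemma}
\label{lem: search}
Let $d\ge2$ and let $\theta$ be uniform on the unit sphere.
For all $x,v\in\R^d$,
\begin{align}
\E\big[\,|\theta\cdot v|\,\|\nabla W_\theta(x)\|\,1\{1\le G_\theta(x)\le2\}\big]&\lesssim d^{-1/2}\,\|v\|\,\|\nabla V(x)\|, \label{eq: search1}\\
\E\big[\,|\theta\cdot v|\min(1,G_\theta(x))\big]&\lesssim\psi\,d^{-1/2}\,\|v\|\,\|\nabla V(x)\|. \label{eq: search2}
\end{align}
\end{lemma}

\begin{proof}
Write $g=\nabla V(x)$ and assume $\|v\|=1$.

For \eqref{eq: search1} we rotate $\theta$ along a great circle and count level crossings, in the spirit of Crofton's formula and the Maurey--Pisier argument \citep{pisier1986}.
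Let $(\theta_0,\eta_0)$ be an orthonormal pair spanning a plane $E$, and let $g_E$ and $v_E$ denote orthogonal projections onto $E$.
Put
$$
\theta_\alpha=\theta_0\cos\alpha+\eta_0\sin\alpha,\qquad\eta_\alpha=\partial_\alpha\theta_\alpha,\qquad G(\alpha)=G_{\theta_\alpha}(x).
$$
The envelope theorem gives $G'(\alpha)=s_{\theta_\alpha}(x)\,\eta_\alpha\cdot\nabla W_{\theta_\alpha}(x)$.
Where $G(\alpha)\ge1$, \eqref{eq: gain} gives $|s_{\theta_\alpha}(x)|\,\|g_E\|\ge1$, and hence
$$
|\eta_\alpha\cdot\nabla W_{\theta_\alpha}(x)|\le\|g_E\|\,|G'(\alpha)|.
$$
For $u>0$, we have $G(\alpha)>u$ exactly when the line $x+\R\theta_\alpha$ meets the convex set $\{V<V(x)-u\}\cap(x+E)$, which does not contain $x$.
So $\{G>u\}$ is a union of at most two arcs, and has at most four endpoints.
The coarea formula yields $\int_0^{2\pi}|G'|\,1\{1\le G\le2\}\dd\alpha\le4$, and therefore
$$
\int_0^{2\pi}|\theta_\alpha\cdot v|\,|\eta_\alpha\cdot\nabla W_{\theta_\alpha}(x)|\,1\{1\le G(\alpha)\le2\}\dd\alpha\le4\|v_E\|\,\|g_E\|.
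$$
Now let $(\theta_0,\eta_0)$ be uniformly random.
The right side has mean at most $8\|g\|/d$, by Cauchy--Schwarz.
For each $\alpha$, the vector $\theta_\alpha$ is uniform and, given $\theta_\alpha$, the vector $\eta_\alpha$ is uniform on the unit sphere of $\theta_\alpha^\perp$.
This subspace contains $\nabla W_{\theta_\alpha}(x)$.
By \eqref{eq: sphere}, the mean of the left side is thus at least a constant times $d^{-1/2}$ times the expectation in \eqref{eq: search1}.
This proves \eqref{eq: search1}.

For \eqref{eq: search2}, translate so that $P$ has mean zero.
By (F1) and (F2) there is a universal $c_0>0$ such that $\int e^{2g\cdot z}\dd P(z)\le3$ whenever $\psi\|g\|\le c_0$.
If $\psi\|g\|>c_0$, then \eqref{eq: search2} follows from $\E|\theta\cdot v|\le d^{-1/2}$.
So suppose that $\psi\|g\|\le c_0$.
We first show that $p(x)$ cannot be too small.

Let $h=\int V\dd P$ be the entropy of $P$.
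Integrating $V(z)\ge V(x)+g\cdot(z-x)$ gives $g\cdot x\ge V(x)-h$.
Substituting $(x+z)/2$ for $z$, and using convexity and then Jensen's inequality,
\begin{align*}
3&\ge2^{-d}\int e^{g\cdot(x+z)-V((x+z)/2)}\dd z
\ge2^{-d}e^{g\cdot x-V(x)/2}\int e^{g\cdot z+V(z)/2}\dd P(z)\\
&\ge2^{-d}e^{g\cdot x-(V(x)-h)/2}\ge2^{-d}e^{(V(x)-h)/2}.
\end{align*}
We have $\operatorname{Cov}(P)\preceq4\psi^2I$ by (F1), and Gaussians maximise entropy at fixed covariance, so $e^{h/d}\lesssim\psi$.
Consequently the convex set $S=\{V\le V(x)\}$ satisfies $\operatorname{vol}(S)^{1/d}\le e^{V(x)/d}\lesssim\psi$.

Let $\rho(\theta)=\max\{s\ge0:x+s\theta\in S\}$.
In polar coordinates $\operatorname{vol}(S)=b_d\,\E\rho^d$, where the volume $b_d$ of the unit ball satisfies $b_d^{1/d}\asymp d^{-1/2}$.
Thus $(\E\rho^2)^{1/2}\le(\E\rho^d)^{1/d}\lesssim\sqrt d\,\psi$.
The line search ends in $S$, so $|s_\theta(x)|\le\rho(\theta)+\rho(-\theta)$.
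By \eqref{eq: gain}, H\"older's inequality and \eqref{eq: sphere},
$$
\E\big[|\theta\cdot v|\,G_\theta(x)\big]\le2(\E\rho^2)^{1/2}\big(\E(\theta\cdot v)^4\,\E(\theta\cdot g)^4\big)^{1/4}\lesssim\sqrt d\,\psi\,\frac{\|g\|}d,
$$
which proves \eqref{eq: search2}.
\end{proof}

\subsection{The Profile Distribution}

Fix a unit vector $\theta$, let $H=\theta^\perp$, and drop the subscript from $W_\theta$ and $G_\theta$.
Define
$$
\Omega=\{(y,t)\in H\times\R:t>W(y)\},\qquad\mathrm d\mu=e^{-t}\dd y\dd t\ \text{ on }\Omega,\qquad N=\mu(\Omega)=\int_He^{-W}\dd y.
$$
For $(y,t)\in\Omega$, let $s_-<s_+$ be the two solutions of $V(y+s\theta)=t$.
Put $x_\pm=y+s_\pm\theta$ and $\ell=s_+-s_-$.
These are smooth functions on $\Omega$, and $G(x_\pm)=t-W(y)$.
For measurable $u\ge0$, the substitution $t=V(y+s\theta)$ on each monotone branch, and Fubini's theorem, give respectively
\begin{align}
\sum_\pm\int u(x_\pm)\dd\mu=\int u\,|\partial_\theta V|\dd P,\qquad
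\int\Big(\int_{s_-}^{s_+}u(y+s\theta)\dd s\Big)\dd\mu=\int u\dd P. \label{eq: cov}
\end{align}
In particular $2N=\int|\partial_\theta V|\dd P$ and $\int\ell\dd\mu=1$.
Let $Q$ be the distribution on $H$ with density $e^{-W}/N$.
The first inequality below is a form of that of \citet{berwald1947}.

\begin{lemma}
\label{lem: profile}
We have
$$
\int\ell^2\dd\mu\le\frac2N,\qquad\int\min\Big(\frac1N,\ell\Big)\dd\mu\ge\frac12,\qquad\psi_1(Q)\lesssim\psi,\qquad\frac1N\lesssim\psi.
$$
\end{lemma}

\begin{proof}
The probability measure $\bar\mu=\mu/N$ is log-concave, and $\ell$ is positive and concave because the epigraph of $V$ is convex.
By Pr\'ekopa's theorem, $\Phi(r)=\bar\mu(\ell>r)$ is log-concave.
As $\Phi(0)=1$, it follows that $\Phi(r+r')\le\Phi(r)\Phi(r')$ for $r,r'\ge0$.
Integrating in $r$ and $r'$ gives $\frac12\int\ell^2\dd\bar\mu\le(\int\ell\dd\bar\mu)^2=N^{-2}$, which is the first claim.

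So $N\ell$ has mean one and variance at most one under $\bar\mu$.
The total variation distance between $\bar\mu$ and $\ell\mu$ is therefore $\frac12\int|N\ell-1|\dd\bar\mu\le\frac12$, which is the second claim.

The $H$-marginals of these two measures are $Q$ and the $H$-marginal of $P$.
Both are log-concave, and the latter has $\psi_1\le\psi$.
The third claim now follows from (F4).

Finally, if $X\sim P$ then the density of $\theta\cdot X$ is bounded by $\int_He^{-W}\dd y=N$.
Hence $1/(12N^2)\le\operatorname{Var}(\theta\cdot X)\le4\psi^2$.
\end{proof}

\subsection{An Inequality in One Direction}

For $f\in C_b^1$, set $T_0=\int\|\nabla f\|\dd P$ and $R_\theta=\psi T_1+\psi T_2+T_3$, where
\begin{align*}
T_1&=\int\big(|\partial_\theta V|\,\|\nabla f\|+|\partial_\theta f|\,\|\nabla V\|\big)\dd P,\\
T_2&=\int|\partial_\theta f|\,\|\nabla W\|\,1\{1\le G\le2\}\dd P,\\
T_3&=\int|\partial_\theta f|\min(1,G)\dd P.
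\end{align*}

\begin{proposition}
\label{prop: direction}
Let $d\ge2$ and $a\ge0$. Then
$$
\inf_m\int|f-m|\,(a+|\partial_\theta V|)\dd P\lesssim a\psi T_0+R_\theta.
$$
\end{proposition}

\begin{proof}
Let $F_\pm=f(x_\pm)$, regarded as functions on $\Omega$.
Implicit differentiation gives
$$
\partial_tF_\pm=\frac{\partial_\theta f}{\partial_\theta V}(x_\pm),\qquad
\nabla_yF_\pm=\Big(\nabla f-\frac{\partial_\theta f}{\partial_\theta V}\nabla V\Big)(x_\pm).
$$
The denominators cancel against the Jacobian in \eqref{eq: cov}.
Thus, for measurable $w\ge0$,
\begin{align}
\sum_\pm\int\|\nabla_yF_\pm\|\dd\mu\le T_1,\qquad
\sum_\pm\int w(x_\pm)\,|\partial_tF_\pm|\dd\mu=\int w\,|\partial_\theta f|\dd P. \label{eq: energy}
\end{align}

\emph{Step 1: Averaging over levels.}
Let $\varphi\in C^1(0,\infty)$ be bounded.
Let $U$ be standard exponential and let $U'$ be independent and uniform on $[1,2]$.
The probability that $u$ lies between $U$ and $U'$ is at most $u$ for $u<1$, at most $1$ for $u\in[1,2]$, and equal to $e^{-u}$ for $u>2$.
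Therefore
$$
\int_0^\infty\Big|\varphi(u)-\int_1^2\varphi\Big|e^{-u}\dd u\le\E|\varphi(U)-\varphi(U')|\le e^2\int_0^\infty\min(1,u)\,|\varphi'(u)|\,e^{-u}\dd u.
$$
Define $\bar F_\pm(y)=\int_1^2F_\pm(y,W(y)+u)\dd u$.
Apply the last display to $\varphi(u)=F_\pm(y,W(y)+u)$, integrate against $e^{-W(y)}\dd y$, and use \eqref{eq: energy}.
This gives
$$
\sum_\pm\int|F_\pm-\bar F_\pm|\dd\mu\le e^2T_3.
$$

\emph{Step 2: Isoperimetry of the profile.}
We have $\nabla\bar F_\pm=\int_1^2(\nabla_yF_\pm+\partial_tF_\pm\nabla W)\dd u$, so \eqref{eq: energy} gives
$$
\sum_\pm\int_H\|\nabla\bar F_\pm\|\,e^{-W}\dd y\le e^2(T_1+T_2).
$$
Since $\psi_1(Q)\lesssim\psi$, this and Step 1 provide constants $m_+$ and $m_-$ with
\begin{align}
\sum_\pm\int|F_\pm-m_\pm|\dd\mu\lesssim R_\theta. \label{eq: sheets}
\end{align}

\emph{Step 3: Joining the two branches.}
As $d\ge2$, there is a unit vector $\eta\in H$.
Partition $\Omega$ into maximal open segments parallel to $(\eta,0)$.
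They are bounded, and the density of $\mu$ is constant along each of them.
Let $\ell'(y,t)$ be the length of the segment through $(y,t)$.
Under $\mu/N$, the conditional variance of $\eta\cdot y$ given the segment is $(\ell')^2/12$, so
$$
\frac1N\int(\ell')^2\dd\mu\le12\operatorname{Var}_Q(\eta\cdot y)\le48\,\psi_1(Q)^2\lesssim\psi^2.
$$
By Markov's inequality there is a universal $C$ such that $\Omega'=\{\ell'\le C\psi\}$ has $\mu(\Omega')\ge N/2$.
At the ends of a segment $t-W(y)\to0$, so $\ell\to0$ by strong convexity, and $F_+-F_-\to0$.
Integrating along segments gives
$$
\int_{\Omega'}|F_+-F_-|\dd\mu\le C\psi\int\|\nabla_y(F_+-F_-)\|\dd\mu\le C\psi T_1.
$$
Together with \eqref{eq: sheets}, the triangle inequality on $\Omega'$ yields $N|m_+-m_-|\lesssim R_\theta$.
By \eqref{eq: sheets} and \eqref{eq: cov},
\begin{align}
\int|f-m_+|\,|\partial_\theta V|\dd P\lesssim R_\theta. \label{eq: joined}
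\end{align}

\emph{Step 4: Adding the multiple of $P$.}
Choose $m_0$ with $\int|f-m_0|\dd P\le\psi T_0$.
At every point of $\Omega$,
$$
|m_+-m_0|\le|F_+-m_+|+\int_{s_-}^{s_+}|\partial_\theta f(y+s\theta)|\dd s+\frac1\ell\int_{s_-}^{s_+}|f(y+s\theta)-m_0|\dd s.
$$
Integrate against $\min(1/N,\ell)\dd\mu$, bounding the minimum by $1/N$ in the first two terms on the right and by $\ell$ in the third.
By \eqref{eq: cov}, \eqref{eq: sheets} and \Cref{lem: profile},
$$
|m_+-m_0|\lesssim\frac{R_\theta}N+\frac{T_0}N+\psi T_0\lesssim\frac{R_\theta}N+\psi T_0.
$$
Take $m=m_+$ if $a\le N$, and $m=m_0$ otherwise.
By \eqref{eq: joined}, the integral in the statement is then at most a constant times $R_\theta+a\psi T_0+\min(a,N)|m_+-m_0|$, and this is $\lesssim R_\theta+a\psi T_0$.
\end{proof}

\subsection{Completing the Proof}
\label{subsec: finish}

Put $a=\sqrt c$ and $w=a+\|\nabla V\|$.
Since $\sqrt{k_P}\le w\le\sqrt{2k_P}$, we may replace $\Pi$ by the distribution $\Pi'$ proportional to $wP$.
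With $J=\int\|\nabla V\|\dd P$ and $\mathrm d\nu=J^{-1}\|\nabla V\|\dd P$, we have
$$
\Pi'=\lambda P+(1-\lambda)\nu,\qquad\lambda=\frac a{a+J}.
$$
By (F1) and (F3), it suffices to prove $\psi_1(\Pi')\lesssim\psi\lesssim\psi_2(\Pi')$.

\paragraph{Average over directions}
Let $\theta$ be uniform on the sphere, $w_\theta=a+\sqrt d\,|\partial_\theta V|$ and $Z_\theta=\int w_\theta\dd P$.
Then $\E Z_\theta\le a+J$.
Using \eqref{eq: sphere} for $T_1$, and \Cref{lem: search} with $v=\nabla f(x)$ for $T_2$ and $T_3$, we get
$$
\sqrt d\;\E R_\theta\lesssim\psi\int\|\nabla f\|\,\|\nabla V\|\dd P.
$$
Hence \Cref{prop: direction}, with $a/\sqrt d$ in place of $a$, gives
\begin{align}
\E\iint|f(x)-f(x')|\frac{w_\theta(x)w_\theta(x')}{Z_\theta}\dd P(x)\dd P(x')
&\le2\,\E\inf_m\int|f-m|\,w_\theta\dd P\nonumber\\
&\lesssim\psi\int\|\nabla f\|\,w\dd P. \label{eq: glue}
\end{align}
Fix $x$ and $x'$.
By \eqref{eq: sphere}, with probability at least $\frac12$ both $w_\theta(x)\ge\delta_0w(x)$ and $w_\theta(x')\ge\delta_0w(x')$.
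By Cauchy--Schwarz,
$$
\E\,\frac{w_\theta(x)w_\theta(x')}{Z_\theta}\ge\frac{\big(\E\sqrt{w_\theta(x)w_\theta(x')}\big)^2}{\E Z_\theta}\ge\frac{\delta_0^2}4\,\frac{w(x)w(x')}{a+J}.
$$
Inserting this in \eqref{eq: glue}, we conclude that for all $f\in C_b^1$
\begin{align}
\inf_m\int|f-m|\,(ap+\|\nabla p\|)\dd x\lesssim\psi\int\|\nabla f\|\,(ap+\|\nabla p\|)\dd x. \label{eq: upper}
\end{align}

\paragraph{Transfer concentration back to $P$}
Let $f\in C_b^1$ be $1$-Lipschitz and let $m\in\R$.
For each $\theta$, \eqref{eq: cov}, Cauchy--Schwarz and \Cref{lem: profile} give
$$
N\int|f-m|\dd P\le N\int\ell\,(|F_+-m|+\ell)\dd\mu\le\Big(2N\int(f-m)^2|\partial_\theta V|\dd P\Big)^{1/2}+2.
$$
Average over $\theta$, using Cauchy--Schwarz again and $\E|\partial_\theta V|\asymp d^{-1/2}\|\nabla V\|$.
Since $\E N\asymp J/\sqrt d$, we obtain
\begin{align}
\int|f-m|\dd P\lesssim\|f-m\|_{L^2(\nu)}+\frac{\sqrt d}J. \label{eq: lower}
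\end{align}

\paragraph{Remove regularity}
Now let $V$ be any finite convex potential.
Then $p$ is locally Lipschitz, unimodal on lines and exponentially decaying.
So $\int|\partial_ip|\dd x=2\int\max_{x_i}p\dd x_{-i}<\infty$ for each $i$.
Thus $p\in W^{1,1}(\R^d)$ and $\Pi$ exists.

Let $p_j$ be the convolution of $p$ with $\mathcal N(0,I/j)$, multiplied by $e^{-\|x\|^2/j}$ and normalised.
Its potential is regular by Pr\'ekopa's theorem, and $p_j\to p$ in $W^{1,1}(\R^d)$.
By (F4), $\psi_1(P_j)\lesssim\psi$ for large $j$.
Since $f$ and $\nabla f$ are bounded, \eqref{eq: upper} and \eqref{eq: lower} pass to the limit.
In particular $\psi_1(\Pi')\lesssim\psi$.

\paragraph{Deduce the lower bound}
For a probability measure $\mu'$, let $\sigma(\mu')^2$ be the supremum of $\operatorname{Var}_{\mu'}(f)$ over $1$-Lipschitz $f$.
This is finite for $\nu$, by the upper bound with $a=0$.
If $z$ is the mean of $\nu$, then integration by parts gives
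$$
d=\int(x-z)\cdot\nabla V(x)\dd P(x)\le J\int\|x-z\|\dd\nu(x)\le J\sqrt d\,\sigma(\nu).
$$
So \eqref{eq: lower} and (F3) yield $\psi\lesssim\sigma(\nu)$.
Also $\psi\lesssim\sigma(P)$, by (F3).
The variance under a mixture is at least the mixture of the variances, whence
$$
\psi_2(\Pi')^2\ge\sigma(\Pi')^2\ge\max\{\lambda\sigma(P)^2,(1-\lambda)\sigma(\nu)^2\}\gtrsim\psi^2.
$$
This completes the proof of \Cref{thm: main}. \qed

\section{Proof of \Cref{thm: converse}}
\label{app: converse}

Suppose that \eqref{eq: affine} holds.
Then the density of $P_\phi$ is within constant factors of $p$ if $b=0$, and of \eqref{eq: pi} with $c=(a/b)^2$ if $b>0$.
So $K_d(\phi)<\infty$, by \Cref{thm: main} in the second case.

Conversely, let $K=K_d(\phi)<\infty$ with $d\ge2$.
Write $x=(x_1,x')\in\R\times\R^{d-1}$.
For $r,s>0$, put $R=\max(1/r,1/s)$ and let $p\propto e^{-V}$ with
$$
V(x)=\max\{0,\ r(|x_1|-R),\ s(\|x'\|-R)\}.
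$$
This convex function vanishes on the cylinder $\{|x_1|\le R,\|x'\|\le R\}$ and is at least $\max(|x_1|,\|x'\|)/R-1$.
So $\int\|x\|\dd P\lesssim_dR$, and $\psi_2(P)\lesssim_dR$ by (F3).

Consider the measure $\phi(\|\nabla V\|)e^{-V}\dd x$.
Each of the two sets $\{\pm x_1>R,\|x'\|<R\}$ has mass $\asymp_dR^{d-1}\phi(r)/r$.
The slab $\{|x_1|<R\}$ has mass $\lesssim_dR^d\phi(0)+R^{d-1}\phi(s)/s$.
Applying \eqref{eq: psi} with $q=2$ to $f(x)=\max(-1,\min(1,x_1/R))$ gives
$$
\frac{\phi(r)}r\lesssim_dK^2\Big(R\,\phi(0)+\frac{\phi(s)}s\Big)\le K^2\Big(\frac{\phi(0)}r+\frac{2\phi(s)}s\Big),
$$
where the last step uses $R\le1/r+1/s$ and $\phi(0)\le\phi(s)$.
Set $a=\phi(0)$ and $b=\inf_{s>0}\phi(s)/s$.
Optimising over $s$ shows that $\phi(r)\lesssim_dK^2(a+br)$ for $r>0$.
On the other hand $\phi(r)\ge\max(a,br)$, so \eqref{eq: affine} holds.

For $d=1$, omit $x'$ and $s$ and take $R=1/r$.
The same test function gives $\phi(r)\lesssim K^2\phi(0)$, which is \eqref{eq: affine} with $b=0$. \qed

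\section{Proof of \Cref{cor: kgm}}
\label{app: kgm}

We first recall a standard argument for Lipschitz weights.
Let $\mu$ be a probability measure with $\psi'=\psi_1(\mu)<\infty$, and let $\omega\ge1$ be $\Lambda$-Lipschitz.
By (F2), all powers of $\omega$ are integrable.
Let $m$ be a $\mu$-median of $f\in C_b^1$ and put $I_j=\int|f-m|\,\omega^j\dd\mu$.
The function $(f-m)\omega^j$ has median zero, so \eqref{eq: psi} gives
$$
I_j\le\psi'\int\|\nabla f\|\,\omega^j\dd\mu+j\Lambda\psi'I_{j-1}.
$$
By induction, for integers $k\ge0$,
\begin{align}
\psi_1(\omega^k\mu)\le\psi'(1+k\Lambda\psi')^k. \label{eq: weight}
\end{align}
The case $\mu=P$, $\omega=\sqrt{k_P/c}$, $k=1$ is \eqref{eq: naive}.

Now let $\omega(x)^2=1+(x-x_\star)^\top\Sigma^{-1}(x-x_\star)$ and $c=\operatorname{tr}(\Sigma^{-1})$.
Then $\|\nabla\omega\|^2\le\|\Sigma^{-1}\|_{\mathrm{op}}\le c$.
Completing the square in the formulae of \citet[Appendix C]{wang2023}, the diagonal of the KGM$s$--Stein kernel is
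\begin{align}
k_P=\omega^{2(s-1)}\Big(c+\big\|\nabla V-(s-1)\nabla\log\omega\big\|^2\Big)+\|\nabla V\|^2+\frac{c-\|\nabla\omega\|^2}{\omega^2}. \label{eq: kgm}
\end{align}
Hence $k_P\asymp_s\omega^{2(s-1)}(c+\|\nabla V\|^2)$.
Apply \eqref{eq: weight} with $k=s-1$ and with $\mu$ the distribution in \eqref{eq: pi}, and then use \Cref{thm: main}. \qed

\section{Proof of \Cref{thm: mala}}
\label{app: mala}

We bound the rejection probability uniformly in the state.
The spectral gap then follows from \Cref{thm: main} by the usual conductance argument \citep[e.g.][]{dwivedi2019,andrieu2024}.
Write $r=\sqrt{k_P}$ and $U=V-\log r$.
The function $r$ is $L$-Lipschitz, so $\|\nabla\log r\|\le L/r\le L/\sqrt c$.
The step size satisfies $\epsilon dL\le\epsilon_0$ and $\epsilon dL^2/c\le\epsilon_0$, where $\epsilon_0$ is taken small enough for the estimates below.

\paragraph{Bound the rejection probability}
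Let $x'$ be the proposal from $x$, and put $\Delta=\nabla U(x')-\nabla U(x)$.
Expanding the Gaussian proposal densities shows that the logarithm of the acceptance ratio is
$$
\mathcal A=U(x)-U(x')+\nabla U(x')\cdot(x'-x)-\frac\epsilon4\|\Delta\|^2-\sqrt{\frac\epsilon2}\,Z\cdot\Delta.
$$
Work on the event $\|Z\|\le4\sqrt d$, which has probability at least $\frac{15}{16}$.
There
$$
\tau:=\frac{L\|x'-x\|}{r(x)}\le\epsilon L+\frac{\epsilon L^2}c+4\sqrt{\frac{2\epsilon dL^2}c}\le8\sqrt{\epsilon_0}\le\frac12.
$$
So $|r(x')/r(x)-1|\le\tau$, and both $|\log r(x')-\log r(x)|$ and $|\nabla\log r(x')\cdot(x'-x)|$ are at most $2\tau$.

Let $y=\|\nabla V(x')-\nabla V(x)\|$, so that $\|\Delta\|\le y+2L/\sqrt c$.
Convexity and smoothness give $V(x)-V(x')+\nabla V(x')\cdot(x'-x)\ge y^2/(2L)$ \citep[Theorem 2.1.5]{nesterov2004}.
Using $\epsilon L\le\frac12$, we find that for a universal $C$
$$
\mathcal A\ge\frac{y^2}{4L}-\sqrt{8\epsilon d}\;y-C\sqrt{\epsilon_0}\ge-8\epsilon_0-C\sqrt{\epsilon_0}.
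$$
For small $\epsilon_0$, the rejection probability is therefore at most $\frac18$ at every $x$.

\paragraph{Bound the conductance}
Let $\|x-\tilde x\|\le\delta:=\sqrt\epsilon/2$.
The map $x\mapsto x-\epsilon\nabla V(x)$ is $1$-Lipschitz, so the two proposal means differ by at most $\delta+2\epsilon L/\sqrt c\le\frac34\sqrt\epsilon$.
The two Gaussian proposals are then within $\frac14$ in total variation.
Consequently $\mathrm K(x,\cdot)$ and $\mathrm K(\tilde x,\cdot)$ are within $\frac12$.

Let $\Pi(A)\le\frac12$, and define
$$
A_1=\{x\in A:\mathrm K(x,A^c)<\tfrac14\},\quad A_2=\{x\in A^c:\mathrm K(x,A)<\tfrac14\},\quad A_3=(A_1\cup A_2)^c.
$$
The sets $A_1$ and $A_2$ are at distance at least $\delta$, and reversibility gives $\int_A\mathrm K(x,A^c)\dd\Pi\ge\Pi(A_3)/8$.
Either $\Pi(A_3)\ge\Pi(A)/2$, or both $A_1$ and $A_2$ have mass at least $\Pi(A)/2$.
In the second case, \eqref{eq: psi} applied to $\min(1,\operatorname{dist}(\cdot,A_1)/\delta)$ gives $\Pi(A)/2\le\psi_1(\Pi)\,\Pi(A_3)/\delta$.
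So the conductance is $\gtrsim\min(1,\sqrt\epsilon/\psi_1(\Pi))$.
By the Cheeger inequality of \citet{lawler1988}, the spectral gap of a reversible chain is at least a universal multiple of its squared conductance.
With \Cref{thm: main}, this gives $\gamma\gtrsim\min(1,\epsilon/\psi_2(P)^2)$.
The minimum is the second term, because integration by parts and Cauchy--Schwarz give $1\le\operatorname{Var}_P(x_1)\int\partial_1^2V\dd P\le L\psi_2(P)^2$.

\paragraph{Bound the discrepancy}
It suffices to treat a stationary chain, since the initial law multiplies expectations of non-negative variables by at most $B$.
The function $\xi(x)=k_P(\cdot,x)/r(x)$ takes values in the unit sphere of $\mathcal H(k_P)$, and $\int\xi\dd\Pi=0$ because $k_P$ is a Stein kernel.
Applying the spectral theorem to each coordinate of $\xi$ in an orthonormal basis gives
$$
\E\Big\|\frac1n\sum_{i=1}^n\xi(x_i)\Big\|_{\mathcal H(k_P)}^2\le\frac2{n\min(1,\gamma)}\lesssim\frac{\psi_2(P)^2}{n\epsilon}.
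$$
As in \citet{wang2023}, we compare the optimal weights with the feasible weights proportional to $1/r(x_i)$.
The inequality between harmonic and arithmetic means gives
$$
D_P(P_n^\star)\le\Big\|\frac1n\sum_{i=1}^n\xi(x_i)\Big\|_{\mathcal H(k_P)}\cdot\frac1n\sum_{i=1}^nr(x_i).
$$
The last factor has second moment at most $\int r^2\dd\Pi$.
Integration by parts shows that
$$
\int r\,\|\nabla V\|^2\dd P=\int\big(r\operatorname{tr}\nabla^2V+\nabla r\cdot\nabla V\big)\dd P\le(d+1)L\int r\dd P,
$$
so $\int r^2\dd\Pi\le c+(d+1)L$.
The Cauchy--Schwarz inequality completes the proof. \qed

\end{document}
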